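\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\can}{\mathsf{can}}
\newcommand{\rev}[1]{\overline{#1}}
\newcommand{\fac}{\sqsubseteq}
\newcommand{\nfac}{\not\sqsubseteq}
\newcommand{\low}{\trianglelefteq}
\newcommand{\safe}[1]{\ensuremath{\mathsf{SAFE}^*_{\mathrm{#1}}}}
\newcommand{\Ring}{\texttt{Ring}}
\newcommand{\Bad}{\texttt{Bad}}
\newcommand{\Goal}{\texttt{Goal}}

\title{Parameterized Verification of Unboundedly Many Oblivious Robots on a Ring:\\
Decidable Safety Problems with Symmetry Tests and Leader Election}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for anonymous oblivious robots on a ring are usually meant to work for infinitely many ring sizes $n$ and team sizes $k$. Sangnier, Sznajder, Potop-Butucaru and Tixeuil gave procedures that decide safety for all $n$ when $k$ is fixed. We let both parameters vary. Protocols and properties are written in a language that contains their Presburger protocols and that can, uniformly in $k$, test symmetry and periodicity, compare gaps, and elect the lexicographically least view. We prove that safety for all $n$ and $k$ is decidable in three cases: in the semi-synchronous model, when boundedly many nodes are active in each good configuration; in the synchronous model, when the protocol also lists its candidates for moving; and in the asynchronous model, when no move disables another. Each hypothesis can be checked automatically, and the unrestricted problems are undecidable. The main tool is a decision procedure for word equations with reversal in which all factors of a word can be bounded from below, lexicographically, by prefixes of one unknown word.
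\end{abstract}

\section{Introduction}

We study $k$ identical robots placed on a ring of $n$ unlabelled nodes, in the discrete version of the model of Suzuki and Yamashita~\cite{SY}. A robot has no memory, no means of communication and no sense of direction. When it looks at the ring it sees how many robots occupy each node, and from this view alone it decides whether to cross an adjacent edge. The robots may act in lockstep (FSYNC), in groups chosen by a scheduler (SSYNC), or with arbitrary delays between looking and moving (ASYNC).

With such weak robots, algorithm design is largely a matter of controlling symmetry. Gathering algorithms such as~\cite{KMP,KKN,DDN} classify the configuration as periodic, symmetric or rigid. They then compare views to select one robot, or a mirror pair, that is allowed to move. A typical lemma says that, for every $k$ and $n$, the selected move never creates an unwanted symmetry. We show that, for a class of protocols built from these operations, the truth of such lemmas can be decided by an algorithm.

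\subsection{Related work}

Model checking~\cite{Berard} and game-based synthesis~\cite{Millet} apply when both $k$ and $n$ are fixed. Proof assistants handle arbitrary numbers of robots~\cite{Courtieu}, but the user supplies the proof. Aminof \emph{et al.}~\cite{Aminof} treat the graph as a parameter and fix the team.

The closest work is that of Sangnier \emph{et al.}~\cite{SSPT}. They fix $k$ and describe a protocol by a Presburger formula in the $k$ distances between consecutive robots. They prove that safety for all $n$ is decidable in FSYNC and SSYNC, and in ASYNC for protocols that never enable two robots at once. They also prove that reachability and general ASYNC safety are undecidable. Their encoding has one variable per robot, so each team size needs a separate query. Regular model checking~\cite{RMC} allows unboundedly many processes, but symmetry, periodicity and minimality of a view are not regular properties.

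Our proof uses word equations. These are decidable~\cite{Makanin,Plandowski}, even with reversal and regular constraints~\cite{DGH}. Havlena \emph{et al.}~\cite{Havlena} decide negated containment with regular constraints and chain-free equations. Electing a leader calls for a different universal condition: every rotation of a word, read in either direction, must be at least as large as a given one. We know of no earlier decision procedure that combines this condition with equations.

We borrow the scheme of repeatedly compressing a solution from~\cite{Plandowski,DGH,Jez}, return words from Durand~\cite{Durand}, and foldings from Stallings~\cite{Stallings}. Forcing occurrences to align by inserting recognizable factors is also a key step in~\cite{Havlena}.

\subsection{Contributions}

We define \emph{ring formulae}, which describe protocols and sets of configurations for all $k$ and $n$ at once. For these formulae, Theorem~\ref{th:main} shows that safety is decidable
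\begin{itemize}
\item in SSYNC, if at most a given number of nodes are active in each good configuration;
\item in FSYNC, if moreover the protocol comes with a finite list of terms that locate its possible movers;
\item in ASYNC, if the protocol is persistent, meaning that the move of one robot never disables the move of another.
\end{itemize}
For fixed $k$, every Presburger protocol meets the first two hypotheses, and every protocol that enables at most one robot meets the third. We thus recover the decidability results on safety of~\cite{SSPT} for properties that depend only on distances, though not their \textsc{NP} bound.

The hypotheses are themselves decidable, and without them the problems are undecidable. Under the second hypothesis, termination proofs given by a ranking term can be checked too. The main technical result is Theorem~\ref{th:strings} on string constraints, proved in the appendix.

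\section{Model of Arbitrarily Many Robots on a Ring}

\subsection{Formal model}

\subsubsection{Preliminaries}

We write $\rev w$ for the reverse of a word $w$, $u\fac w$ when $u$ is a factor of $w$, and $w^\circ$ for $w$ without its first and last letters. Words are compared lexicographically. We use the theorem of Fine and Wilf~\cite{FW}: a word of length at least $p+q$ with periods $p$ and $q$ has period $\gcd(p,q)$.

\subsubsection{Configurations and views}

Let $\Sigma=\{\E,\R\}$, with either of its two orders. A \emph{configuration} is a cyclic word with $n\ge3$ letters $\E$, the edges, and $k\ge1$ letters $\R$, the robots. There is a node between any two consecutive edges, and it carries the robots written there.

The \emph{readings} of a configuration $C$ are the rotations of $C$ and of $\rev C$. The least one is its \emph{canonical word} $\can(C)$. The \emph{view} of a robot in a direction is the reading in that direction that starts with the edge leaving its node. It has the form $\E^{d_1}\R\cdots\E^{d_k}\R$ with $d_1>0$, and corresponds to the tuple $\langle d_1,\dots,d_k\rangle$ of~\cite{SSPT}.

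\subsubsection{Protocols}

Terms are built from a view $v$ and the canonical word $\can$ of its configuration:
\[
t::= v\mid\can\mid w\mid t\,t\mid\rev t\mid t\backslash t\mid
\mathsf{lcp}(t,t)\mid\mathsf{pre}_L(t)\mid\mathsf{upto}(t,t)\mid\mathsf{half}(t),
\]
where $w\in\Sigma^*$ and $L$ is a regular language. The operations have the following meaning.
\begin{itemize}
\item $t\backslash t'$ is $t'$ with its prefix $t$ removed, or $\varepsilon$ if $t$ is not a prefix of $t'$.
\item $\mathsf{lcp}(t,t')$ is the longest common prefix.
\item $\mathsf{pre}_L(t)$ is the shortest prefix of $t$ in $L$, or $t$ if there is none.
\item $\mathsf{upto}(t,t')$ is the part of $t'$ before the first occurrence of $t$, or $t'$ if there is none.
\item $\mathsf{half}(t)$ is $u$ if $t=ua\rev u$ with $|a|\le1$, and $\varepsilon$ otherwise.
\end{itemize}
Let $\|t\|$ be the length of the longest factor of $t$ in $\E^*$. A \emph{ring formula} is a Boolean combination of atoms
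\[
t=t',\qquad t<t',\qquad t\fac t',\qquad t\in L,\qquad \psi(\|t_1\|,\dots,\|t_r\|),
\]
where $\psi$ is a quantifier-free Presburger formula. It is a \emph{configuration formula} if $v$ does not occur in it.

For example, put $X=\can$. The configuration is symmetric iff $\rev X\fac XX$, periodic iff $X\fac(XX)^\circ$, and \emph{rigid} iff it is neither. It has a tower iff $\R\R\fac XX$, and its largest gap is $\|XX\|$. If it is symmetric, then $u=\mathsf{upto}(\rev X,XX)$ and $u\backslash X$ are palindromes whose centres lie on an axis. When $\E<\R$, the atom $v=\can$ elects the least view.

\begin{definition}
A \emph{protocol} is a ring formula $\phi$ that is never satisfied by both views of a robot unless these views are equal. A direction is \emph{allowed} for a robot if its view in that direction satisfies $\phi$. A robot with an allowed direction is \emph{active}, and so is its node.
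\end{definition}

For fixed $k$, each factor $\E^{d_i}\R$ of $v$ is the value of a term. Hence every protocol of~\cite{SSPT} is a protocol in this sense.

\subsection{The three semantics}

In a \emph{semi-synchronous step} (ss), some active robots simultaneously cross an edge, each in a direction allowed for it. In a \emph{synchronous step} (s), all active robots do so. In an \emph{asynchronous run} (as), each robot alternates between storing its views and acting on the stored views. It starts by looking, and the actions of different robots are interleaved arbitrarily.

\subsection{Problems under study}

An instance consists of a protocol $\phi$, a configuration formula $\Bad$, and a Boolean combination $\Ring$ of conditions $x\le c$ and $x\equiv c\pmod d$ with $x\in\{k,n\}$. The last is a regular condition on $\can$. A configuration is \emph{good} if it satisfies $\Ring\wedge\neg\Bad$.

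For $\mathrm m\in\{\mathrm{s},\mathrm{ss},\mathrm{as}\}$, the problem \safe{m} asks whether there exist $k$, $n$ and a run in mode $\mathrm m$ from a good configuration to a bad one.

\begin{definition}\label{def:classes}
\begin{enumerate}
\item The protocol has \emph{activity at most $b$}, where $b\ge1$, if no good configuration has more than $b$ active nodes.
\item Let $t_1,\dots,t_r$ be terms without $v$, and write $\can=u_jw_j$ with $u_j=\mathsf{lcp}(\can,t_j)$. The readings $w_ju_j$ and $\rev{w_ju_j}$ are the \emph{candidates}. The protocol is \emph{explicit} for these terms if, in good configurations, every view satisfying $\phi$ is a candidate.
\item The protocol is \emph{persistent} if, whenever an allowed move of one robot leads from a good configuration to a good one, every direction that was allowed for another robot remains allowed for it.
\end{enumerate}
\end{definition}

Bounded activity restricts neither what robots see nor the height of a moving tower. Persistence is the classical notion of Karp and Miller~\cite{KM}. It holds trivially for the uniquely-sequentializable protocols of~\cite{SSPT}, which have at most one active robot. A related condition, called pending-bounded, is sketched in a passage of the arXiv source of~\cite{SSPT} that is not typeset.

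\section{Undecidability results}

The problem \safe{as} is undecidable already for a fixed $k$~\cite[Theorem~2]{SSPT}. When $k$ is a parameter, the same happens in the other two modes.

\begin{theorem}\label{th:undec}
For unrestricted protocols, \safe{s} and \safe{ss} are undecidable.
\end{theorem}

\begin{proof}
Write the configurations of a Turing machine over an alphabet $\Lambda$ that also contains a separator $\#$. Let $\Delta=\Lambda^2$, with projections $f$ and $g$. Let $L\subseteq\Delta^+$ be the regular set of words $w$ such that
\[
f(w)=c_1\#\cdots c_r\#,\qquad g(w)=d_1\#\cdots d_r\#,
\]
where $d_i$ is the successor of $c_i$ and has the same length. The machine halts iff some $w\in L$ has $c_1$ initial (padded with blanks), $d_r$ halting, and $c_1\#\,g(w)=f(w)\,d_r\#$.

Encode a symbol $a\in\Delta\cup\Lambda$ by a block of cells indexed by $\Delta\cup\Lambda$, in which cell $a$ is $\E\E\R\E$ and all others are $\E\R\E\E$. One move switches a cell between these two forms. Let $[x]$ be the code of a word $x$, and put $C(x,y)=\R^2[x]\R^3[y]\R^4\E$. The three towers fix an origin and a direction, so ring formulae can extract $[x]$ and $[y]$.

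The protocol acts only on the configurations $C(w,w)$ with $w\in L$. In a block of the first copy that encodes $\delta$, it switches cells $\delta$ and $f(\delta)$. In the second copy it uses $g$ instead. Apart from the equality of the two copies, this is a regular condition on the view.

Let $\Ring$ be true. Let $\Bad$ describe the $C(x,y)$ with $x,y\in\Lambda^+$ such that the first machine configuration $c$ of $x$ is initial, the last one $d$ of $y$ is halting, and $c\#y=xd\#$. After a step from $C(w,w)$, all blocks encode symbols of $\Lambda$ only if all active robots have moved. The result is then $C(f(w),g(w))$. So, in either mode, a good configuration can lead to a bad one iff the machine halts.
\end{proof}

\section{Decidability results and an example}

\subsection{Reducing safety to one step}

\begin{lemma}\label{lem:step}
An instance of \safe{s} or \safe{ss} is positive iff a single step leads from a good configuration to a bad one. For a persistent protocol, an instance of \safe{as} is positive iff an allowed move of a single robot does so.
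\end{lemma}

\begin{proof}
Cut a run at its first bad configuration. All earlier configurations are good, since $k$ and $n$ do not change. This gives the first claim, as in~\cite[Lemma~1]{SSPT}.

In the asynchronous case, the following invariant holds before the last move: if a robot has looked and not yet acted, each direction allowed by its stored views is allowed by its current views. Looking establishes this, and the moves of other robots preserve it by persistence. So the last move is allowed in the good configuration in which it is made. Conversely, one allowed move is an asynchronous run with two actions.
\end{proof}

\subsection{Encoding a step as a string constraint}

Fix a finite ordered alphabet and a distinguished word variable $\theta$. Let $U$ and $V$ range over concatenations of letters, variables and reversed variables. Define
\[
U\low V\iff
\begin{array}{l}
U\text{ is a prefix of }\theta,\text{ and there are no word }u\text{ and letters }c<d\\
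\text{such that }uc\fac V\text{ and }ud\text{ is a prefix of }U.
\end{array}
\]
A \emph{string constraint} is built with $\wedge$ and $\vee$ from the atoms $U\low V$, the atoms $U=V$, $U\fac V$ and $U\in L$ with $L$ regular, and the negations of these last three kinds.

\begin{theorem}\label{th:strings}
Satisfiability of string constraints is decidable.
\end{theorem}

The proof is in Appendix~\ref{app}. Below, auxiliary variables are existentially quantified.

\begin{lemma}\label{lem:terms}
If $v$ and $\can$ are treated as independent variables, every ring formula is effectively equivalent to a string constraint without $\low$.
\end{lemma}

\begin{proof}
All operations are total functions, so it suffices to name each subterm and define its value. The equality $u=\mathsf{lcp}(t,t')$ says that $t=ux$ and $t'=uy$, where $x$ and $y$ do not start with the same letter. This also defines $<$ and $\backslash$.

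If the required prefix exists, $u=\mathsf{pre}_L(t)$ says that $t=ux$ and $u\in L\setminus L\Sigma^+$. If $\varepsilon\ne t\fac t'$, then $u=\mathsf{upto}(t,t')$ says that $t'=utx$ and that $t$ does not occur in $ut$ minus its last letter. The default cases and $\mathsf{half}$ are immediate.

Finally, $\|t\|$ is the length of the unique $u\in\E^*$ with $u\fac t$ and $u\E\nfac t$. On $\E^*$, addition is concatenation, order is $\fac$, and congruences are regular.
\end{proof}

A step involves two canonical words, whereas Theorem~\ref{th:strings} offers only one variable $\theta$. One variable is enough when the two configurations are close.

\begin{lemma}\label{lem:can}
For each $h$ one can construct a string constraint $\mathtt{Can}_h(C,X,C',X')$ that implies $X=\can(C)$ and $X'=\can(C')$. Conversely, these equalities imply the constraint whenever $C$ and $C'$ have rotations of equal length that differ in at most $h$ positions.
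\end{lemma}

\begin{proof}
Equations state that $X$ and $X'$ are readings of $C$ and $C'$. We treat the case $X'\le X$; the constraint is the disjunction of this case and the symmetric one. Require
\[
\theta=X,\qquad X\low XX,\qquad X\low\rev X\,\rev X .
\]
This says exactly that $X=\can(C)$. If $X'=X$, nothing more is needed.

Otherwise $X'$ starts with $Pa$ and $X$ starts with $Pb$, where $a<b$ are the two letters. For each $Y\in\{X',\rev{X'}\}$, require $P\low YY$. This is necessary for $X'$ to be canonical. It ensures that any rotation of $Y$ smaller than $X'$ starts with $w=Pa$.

Require further that either $w\nfac YY$, or there is a list of at most $2h$ occurrences of $w$ around the cyclic word $Y$ such that
\begin{enumerate}
\item[(i)] the rotation starting at each listed occurrence is at least $X'$;
\item[(ii)] two cyclically consecutive listed occurrences either overlap, or have no occurrence starting strictly between their starts.
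\end{enumerate}
To express this, cut a rotation of $Y$ at the listed occurrences into nonempty words $y_1\cdots y_r$. Condition (ii) says, for each $j$, that $y_j$ is a proper prefix of $w$ or that $w\nfac(y_jw)^\circ$.

For soundness, let $S_i$ be the suffix of $Y^\omega$ at position $i$. Suppose that $w$ occurs at $i<j<l$ with $l<i+|w|$. Then $j-i$ and $l-j$ are periods of $w$, and so is their gcd $g$, by Fine and Wilf. If $y$ is the prefix of $w$ of length $g$, we get $S_i=y^{(l-i)/g}S_l$ and $S_j=y^{(l-j)/g}S_l$. The sequence $(y^mS_l)_m$ is monotone, so $S_j\ge\min(S_i,S_l)$. By (i) and (ii), every rotation that starts with $w$ is therefore at least $X'$.

For completeness, note that $w$ starts no reading of $C$, since $X$ is least. So every occurrence of $w$ in the bi-infinite repetition of $Y$ covers a position where $C'$ differs from $C$. For each of the at most $h$ such positions in a period, list the first and the last occurrence that cover it. Every unlisted occurrence lies between two overlapping listed ones, which gives (ii). Condition (i) holds because $X'$ is least.
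\end{proof}

We now describe a step. Marking $s$ nodes of a configuration amounts to writing it as
\[
C=T_1W_1\cdots T_sW_s,\qquad T_i\in\R^*,\quad W_i\in\E\Sigma^*\cap\Sigma^*\E .
\]
Indices are taken modulo $s$. The two views from the $i$th marked node are
\[
V_i^+=W_iT_{i+1}\cdots W_{i-1}T_i,\qquad
V_i^-=\rev{W_{i-1}}\,T_{i-1}\cdots\rev{W_i}\,T_i .
\]
Let $\mathtt{Step}_s(X,X')$ be the conjunction of this decomposition with the following conditions, for all $i$:
\[
\begin{array}{c}
T_i=T_i^-T_i^0T_i^+,\qquad T_i'=T_{i-1}^+T_i^0T_{i+1}^-,\qquad C'=T_1'W_1\cdots T_s'W_s,\\[3pt]
T_i^+=\varepsilon\ \vee\ \bigl(W_i=\E\wedge\phi(V_i^+,X)\bigr),\qquad
T_i^-=\varepsilon\ \vee\ \bigl(W_{i-1}=\E\wedge\phi(V_i^-,X)\bigr),\\[3pt]
\mathtt{Can}_{2s}(C,X,C',X').
\end{array}
\]
Here $\phi(V,X)$ is the translation of $\phi$ with $v=V$ and $\can=X$. The regular conditions $k\ge1$ and $n\ge3$ are understood.

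\begin{lemma}\label{lem:enc}
$\mathtt{Step}_s(X,X')$ holds iff $X$ and $X'$ are the canonical words before and after a semi-synchronous step whose moves all start and end in a set of $s$ nodes.
\end{lemma}

\begin{proof}
The words $T_i^-$, $T_i^0$ and $T_i^+$ are the robots that move backward, stay, and move forward. The only point to check is that $C$ and $C'$ are close enough for Lemma~\ref{lem:can}. Let $f_j$ be the net number of robots that cross edge $j$ forward. Shifting the $j$th letter $\E$ of the cyclic word $C$ back by $f_j$ positions, for every $j$, produces $C'$. At most $s$ of the $f_j$ are nonzero, so at most $2s$ positions change.
\end{proof}

\subsection{Results}

\begin{theorem}\label{th:main}
For instances given by ring formulae, with both $k$ and $n$ as parameters:
\begin{enumerate}
\item \safe{ss} is decidable for protocols of activity at most $b$, where $b$ is given;
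\item \safe{s} is decidable for explicit protocols of activity at most $b$, where $b$ and the terms are given;
\item \safe{as} is decidable for persistent protocols.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The active nodes and their neighbours number at most $3b$. By Lemmas~\ref{lem:step} and~\ref{lem:enc}, the instance is positive iff
\[
\Ring(X)\wedge\neg\Bad(X)\wedge\mathtt{Step}_s(X,X')\wedge\Bad(X')
\]
is satisfiable for some $s\le3b$. Theorem~\ref{th:strings} decides this.

(2) We must add that every active robot moves. For the marked nodes, require $T_i^0=\varepsilon$ or $\neg\phi(V_i^+,X)\wedge\neg\phi(V_i^-,X)$. A reading $Q\in\E\Sigma^*\R$ is a view from an unmarked node iff it occurs in $(V_i^+W_i)^\circ$ or in $(V_{i+1}^-\rev{W_i})^\circ$ for some $i$. So we forbid these occurrences for each candidate $Q\in\E\Sigma^*\R$ that satisfies $\phi$. Since the protocol is explicit, this says that no unmarked node is active.

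(3) Use the formula of (1) with $s=2$, and require the product of all the $T_i^-$ and $T_i^+$ to equal $\R$.
\end{proof}

\subsection{Deciding other properties}

\begin{theorem}\label{th:hyp}
It is decidable whether a ring formula is a protocol. Given $b$ and the terms, each condition of Definition~\ref{def:classes} is decidable too.
\end{theorem}

\begin{proof}
In each case a counterexample is described by a string constraint, with $\mathtt{Can}_0(C,X,C,X)$ defining $X$ when only one configuration is involved. For being a protocol, mark one occupied node with two distinct views that satisfy $\phi$. For activity, mark $b+1$ active nodes of a good configuration. For explicitness, mark an occupied node of a good configuration with a view that satisfies $\phi$ and differs from all candidates.

For persistence, use $\mathtt{Step}_s$ with $s\le3$, a single mover, and both configurations good. Require that at some node with $T_i^0\ne\varepsilon$, the view in one direction satisfies $\phi$ before the step and fails it afterwards.
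\end{proof}

Reachability remains undecidable, but a proposed termination proof can be checked.

\begin{theorem}\label{th:rank}
Given an explicit protocol of activity at most $b$, a configuration formula $\Goal$ and a term $t$ without $v$, it is decidable whether every good configuration outside $\Goal$ satisfies both conditions below:
\begin{enumerate}
\item some robot is active;
\item every semi-synchronous step in which a robot moves leads to a good configuration with a lexicographically smaller value of $t$.
\end{enumerate}
If so, then for all $k$ and $n$, every semi-synchronous run from a good configuration that schedules each robot infinitely often reaches $\Goal$.
\end{theorem}

\begin{proof}
The first condition fails iff no candidate is a view that satisfies $\phi$. A failure of the second is expressed with $\mathtt{Step}_s$ for $s\le3b$. The conclusion follows because $t$ takes finitely many values once $k$ and $n$ are fixed.
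\end{proof}

\subsection{Application}

Take $\E<\R$ and consider the protocol
\[
\phi_0:=(\R\R\nfac\can\,\can)\ \wedge\ (\R\,v=\rev{\can}\,\R).
\]
In a configuration without towers, it tells the last robot of the canonical word to step away from the largest gap. This is a variant of the first phase of rigid gathering in~\cite{KMP}. Let $\Bad$ be non-rigidity, let $\Goal$ be the presence of a tower, and let $t=\can$. The protocol is explicit and has at most one active robot in each good configuration. Theorems~\ref{th:main} and~\ref{th:rank} therefore apply to the claim that it preserves rigidity and creates a tower, for every $k$ and $n$.

Here the answer can be confirmed by hand. A rigid configuration without towers has $k\ge3$ and canonical word $\E^d\R\E^{a_1}\R\cdots\E^{a_{k-1}}\R$ with $a_1\ge a_{k-1}$. After the move, $d+1$ is the unique largest gap, and the gaps $a_1$ and $a_{k-1}-1$ on its two sides differ. So the new configuration is rigid, and its canonical word is smaller.

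\section{Conclusion}

Under the hypotheses of Theorem~\ref{th:main}, safety can be decided with neither the ring nor the team fixed, even for protocols that detect symmetry and elect leaders. We claim no useful complexity bound, and the procedure has not been implemented. Nor do we claim that every published algorithm is a ring formula. In particular, the language has no atom that compares the lengths of arbitrary arcs. Such an atom cannot be added to Theorem~\ref{th:strings}, since word equations with length constraints are undecidable~\cite{Length}. We leave open whether that theorem extends to several independent variables $\theta$.

\begin{thebibliography}{99}\small
\bibitem{Aminof} B. Aminof, A. Murano, S. Rubin, F. Zuleger. Verification of asynchronous mobile-robots in partially-known environments. PRIMA 2015.
\bibitem{Berard} B. B\'erard, P. Lafourcade, L. Millet, M. Potop-Butucaru, Y. Thierry-Mieg, S. Tixeuil. Formal verification of mobile robot protocols. \emph{Distributed Computing} 29, 2016.
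\bibitem{RMC} A. Bouajjani, B. Jonsson, M. Nilsson, T. Touili. Regular model checking. CAV 2000.
\bibitem{Courtieu} P. Courtieu, L. Rieg, S. Tixeuil, X. Urbain. Certified universal gathering in $\mathbb R^2$ for oblivious mobile robots. DISC 2016.
\bibitem{DDN} G. D'Angelo, G. Di Stefano, A. Navarra. Gathering on rings under the Look-Compute-Move model. \emph{Distributed Computing} 27, 2014.
\bibitem{DGH} V. Diekert, C. Guti\'errez, C. Hagenah. The existential theory of equations with rational constraints in free groups is PSPACE-complete. \emph{Information and Computation} 202, 2005. Theorem numbers refer to arXiv:cs/0103018.
\bibitem{Durand} F. Durand. A characterization of substitutive sequences using return words. \emph{Discrete Mathematics} 179, 1998.
\bibitem{FW} N. Fine, H. Wilf. Uniqueness theorems for periodic functions. \emph{Proc. AMS} 16, 1965.
\bibitem{Havlena} V. Havlena, M. He\v{c}ko, L. Hol\'ik, O. Leng\'al. Negated string containment is decidable. arXiv:2506.22061, 2025.
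\bibitem{Jez} A. Je\.z. Recompression: a simple and powerful technique for word equations. \emph{J. ACM} 63, 2016.
\bibitem{KM} R. Karp, R. Miller. Parallel program schemata. \emph{J. Comput. Syst. Sci.} 3, 1969.
\bibitem{KKN} R. Klasing, A. Kosowski, A. Navarra. Taking advantage of symmetries: gathering of many asynchronous oblivious robots on a ring. \emph{Theor. Comput. Sci.} 411, 2010.
\bibitem{KMP} R. Klasing, E. Markou, A. Pelc. Gathering asynchronous oblivious mobile robots in a ring. \emph{Theor. Comput. Sci.} 390, 2008.
\bibitem{Makanin} G. Makanin. The problem of solvability of equations in a free semigroup. \emph{Mat. Sbornik} 103, 1977.
\bibitem{Millet} L. Millet, M. Potop-Butucaru, N. Sznajder, S. Tixeuil. On the synthesis of mobile robots algorithms: the case of ring gathering. SSS 2014.
\bibitem{Plandowski} W. Plandowski. Satisfiability of word equations with constants is in PSPACE. \emph{J. ACM} 51, 2004.
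\bibitem{SSPT} A. Sangnier, N. Sznajder, M. Potop-Butucaru, S. Tixeuil. Parameterized verification of algorithms for oblivious robots on a ring. arXiv:1706.05193, 2017.
\bibitem{Stallings} J. Stallings. Topology of finite graphs. \emph{Invent. Math.} 71, 1983.
\bibitem{SY} I. Suzuki, M. Yamashita. Distributed anonymous mobile robots: formation of geometric patterns. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{Length} Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897, 2026.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{th:strings}}\label{app}

We repeatedly compress a solution by turning factors into new letters. This keeps the equations short but enlarges the alphabet. The central step, Lemma~\ref{lem:few}, reduces the alphabet again without violating the order constraints. Only finitely many systems are then needed, and we search among them.

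\subsection{Systems}

An \emph{alphabet graph} is a finite directed multigraph whose edges are called \emph{letters}. It comes with a linear order on letters, a map $\mu$ from letters to a finite monoid $M$, and an involution on vertices and letters. If $c$ goes from $x$ to $y$, then $\rev c$ goes from $\rev y$ to $\rev x$. A letter is \emph{palindromic} if $c=\rev c$. Paths play the role of words, and a path of length $0$ is a vertex.

A \emph{system} consists of an alphabet graph and finitely many items of three kinds.
\begin{itemize}
\item \emph{Variables.} A variable $Z$ ranges over the paths with a given source, a given target and a given $\mu$-value $m_Z$, whose letters belong to a given set $D_Z$.
\item \emph{Equations.} Each side is a composable sequence of constant paths, variables and reversed variables.
\item \emph{Exclusions} $(A,Z,B,Y)$, each either \emph{plain} or \emph{ordered}. Here $A$ and $B$ are sets of letters, and the \emph{pattern} $Z$ and the \emph{text} $Y$ are variables. No letter enters the source of $Y$, and none leaves its target.
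\end{itemize}
Under a valuation $\nu$, a path $auc$ with $a\in A$ and $c$ a letter is \emph{forbidden} if $u=\nu(Z)$ and $c\in B$. For an ordered exclusion, it is also forbidden if $ud$ is a prefix of $\nu(Z)$ for some letter $d>c$. The exclusion holds if $\nu(Y)$ has no forbidden factor. A solution is \emph{aligned} if the patterns of all ordered exclusions have values that are prefixes of one path.

A string constraint reduces to a finite disjunction of systems all of whose solutions are aligned. Indeed, express $U\ne V$ and $U\fac V$ by disjunctions of equations, take a disjunctive normal form, and name all terms by variables. Let $\mu$ recognize all the regular languages, and branch over the values $m_Z$. The original letters are palindromic loops at one vertex. Add a letter $\vdash$ entering it from a new vertex, and its reverse $\dashv$, which is the largest letter. With $Y={\vdash}V{\dashv}$ and $A$ the set of all letters, $Z\nfac V$ becomes the plain exclusion $(A,Z,A,Y)$. The atom $Z\low V$ becomes an equation $\theta=ZZ'$ and the ordered exclusion $(A,Z,\emptyset,Y)$.

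The \emph{size} of a system is the sum of $|M|$, the total length of its equations, and its numbers of vertices, variables, equations and exclusions. It does not count the letters of the graph.

\subsection{Few letters suffice}

The \emph{type} of a letter $c$ records which of $c<\rev c$, $c=\rev c$ and $c>\rev c$ holds. For both $c$ and $\rev c$, it also records the source, the target, the $\mu$-value, and membership in each set $D_Z$, $A$ and $B$. The number of types has a bound $\tau$ computable from the size.

Replacing a letter by a larger one may make its reverse smaller. The next lemma finds a replacement that is harmless in both directions. Let $K_0$ be a set of at most $\kappa$ letters, closed under reversal. Let $c_1,\dots,c_N$ be letters outside $K_0$ such that the sets $\{c_i,\rev{c_i}\}$ are disjoint, and put $K_t=K_0\cup\{c_i,\rev{c_i}:i<t\}$. For $s\ne t$, call $c_s$ a \emph{substitute} for $c_t$ if they have the same type and, for every $a\in K_t$,
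\[
a<c_t\Rightarrow a<c_s\qquad\text{and}\qquad a<\rev{c_t}\Rightarrow a<\rev{c_s}.
\]

\begin{lemma}\label{lem:sub}
There is a computable $N=N(\tau,\kappa)$ such that, in every such sequence, either at least $\tau+2$ of the $c_i$ are palindromic, or some non-palindromic $c_t$ has a substitute.
\end{lemma}

\begin{proof}
Regard types as colours from a set of size $\tau$. Up to isomorphism of the order, the involution and the colours, counterexamples form a finitely branching computable tree under truncation. By K\"onig's lemma it suffices to rule out an infinite counterexample; $N$ is then found by search.

In an infinite counterexample, ignore the finitely many palindromic indices. Consider an infinite set of indices on which the type is constant and both $c_i$ and $\rev{c_i}$ are monotone. The two sequences must vary in opposite directions. Otherwise one letter would exceed another both before and after reversal, and would be a substitute for it.

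Such index sets exist, so there is an infinite decreasing sequence of letters. Let $U$ be the set of letters of $\bigcup_tK_t$ that lie above some member of this sequence. It is upward closed and has no least element. So for infinitely many $t$, the least element $x_t$ of $K_{t+1}\cap U$ is $c_t$ or $\rev{c_t}$. These $x_t$ decrease.

Keep infinitely many of these $t$, with the same type, the same choice between $c_t$ and $\rev{c_t}$, and $\rev{x_t}$ monotone. Then $\rev{x_t}$ increases. Take $t<s$ among them. If $a\in K_t$ and $a<x_t$, then $a\notin U$, so $a<x_s$. Also $\rev{x_s}>\rev{x_t}$. Hence $c_s$ is a substitute for $c_t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:few}
There is a computable increasing function $F$ with the following property. If a system of size $s$ has an aligned solution, then it has an aligned solution with values of the same lengths that uses at most $F(s)$ letters, counting the letters of the equations and all reverses.
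\end{lemma}

\begin{proof}
\emph{Step 1: folding.} Draw a directed line for the value of each variable and of each side of an equation, and a line for the reverse of each. Call the edges of these lines \emph{darts}, and let $\lambda(d)$ be the letter on a dart $d$. Identify
\begin{itemize}
\item the first vertices of the two sides of each equation;
\item the first vertex of each occurrence of a variable or reversed variable with the first vertex of its own line;
\item the first vertices of the patterns of all ordered exclusions.
\end{itemize}
Make the mirror identifications too. Then \emph{fold}: as long as two darts with the same letter share a source or a target, merge them. The resulting graph $\Gamma$ inherits the reversal. In $\Gamma$, a path is determined by its label and its dart at any one position.

Consider the sum of $\max(\mathrm{outdeg}-1,0)$ over all vertices, which is initially $0$. Identifying two vertices raises it by at most $1$. A fold does not raise it, because it consists of at most one identification followed by the merging of two parallel darts. In-degrees behave symmetrically.

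Call a vertex a \emph{corner} if it is an end of a line, or has in-degree or out-degree at least $2$. The corners cut $\Gamma$ into paths, called \emph{arcs}. By the count above, the number of arcs has a bound $\alpha\ge1$ computable from $s$. Each dart has exactly one position in exactly one arc. The \emph{body} of an arc $z$ is $z$ itself if $z\ne\rev z$, and its first $\lfloor|z|/2\rfloor$ darts otherwise. A body never contains the reverse of one of its darts.

Call a labelling $\lambda'$ of $\Gamma$ \emph{faithful} if it commutes with reversal, preserves types, and keeps every letter that occurs in an equation. Reading it along the variables gives aligned values, of unchanged lengths, that lie in their ranges and satisfy the equations.

Let $\xi=\xi_1\xi_2\cdots$ be the path of the longest pattern of an ordered exclusion, taken empty if there is none. The exclusions also hold under $\lambda'$ provided that, for every path $\eta$ of $\Gamma$:
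\begin{enumerate}
\item[(P1)] if $\zeta$ is the path of a variable and $\lambda'(\eta)=\lambda'(\zeta)$, then $\lambda(\eta)=\lambda(\zeta)$;
\item[(P2)] if $\xi'$ is a prefix of $\xi$ of length $|\eta|$ and $\lambda(\eta)\ge\lambda(\xi')$, then $\lambda'(\eta)\ge\lambda'(\xi')$.
\end{enumerate}
Indeed, a factor forbidden under $\lambda'$ then has a prefix forbidden under $\lambda$.

\medskip\noindent
\emph{Step 2: poor and rich arcs.} Put $n_0=0$ and
\[
\kappa_j=2s+\alpha(n_j+2),\qquad \beta_j=\kappa_j+2N(\tau,\kappa_j),
\]
\[
\rho_j=\beta_j+3\alpha\tau(\beta_j+1)^2,\qquad n_{j+1}=2\rho_j+6 .
\]
For some $j\le\alpha$, no arc has a number of distinct letters in $(n_j,n_{j+1}]$. Fix this $j$, and write $\kappa,\beta,\rho,N$ for the corresponding values. An arc is \emph{poor} if it has at most $n_j$ distinct letters, and \emph{rich} otherwise. The body of a rich arc has at least $\rho+3$ distinct letters.

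Let $K_0$ contain the letters of the equations, the letters of the poor arcs, the first and last letters of all arcs, and their reverses. Then $|K_0|\le\kappa$. No dart with a letter in $K_0$ will be changed, and no other dart will receive such a letter.

\medskip\noindent
\emph{Step 3: deciding comparisons early.} We construct a set $K\supseteq K_0$ of at most $\beta$ letters, closed under reversal, and a position $p$. We also construct a faithful labelling $\lambda_1$ that only replaces letters of $K\setminus K_0$ by other such letters. The letters of $\xi_1,\dots,\xi_p$ will lie in $K$, and under the hypothesis of (P2) we will have:
\begin{quote}
$(*)$ either $\eta$ starts with $\xi_1\cdots\xi_p$, or $\lambda_1(\eta)\ge\lambda_1(\xi')$ and this comparison ends within the first $p$ positions.
\end{quote}
If $\xi$ meets no rich arc, take $K=K_0$, $\lambda_1=\lambda$ and $p=|\xi|$.

Otherwise, call a letter of $\lambda(\xi)$ \emph{fresh} at a position if it is outside $K_0$ and neither it nor its reverse occurs earlier. Let $c_1,\dots,c_{N+1}$ be the first fresh letters, at positions $p_1<\dots<p_{N+1}$. These positions lie in the body of the first rich arc of $\xi$. Put $K=K_0\cup\{c_i,\rev{c_i}:i\le N\}$ and apply Lemma~\ref{lem:sub}.

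\smallskip
\emph{Case 1: a non-palindromic $c=c_t$ has a substitute $c'$.} Put $p=p_t$. If $c'>c$, change $c$ to $c'$ on every dart except $\xi_p$. If $c'<c$, make this change on $\xi_p$ only. Change the reverse darts accordingly.

The letters of $\xi$ before position $p$ lie in $K_t$ and are unchanged. A comparison that ends before $p$ therefore keeps its outcome, by the definition of a substitute.

Suppose it reaches position $p$, so that $\lambda(\eta_p)\ge c$. If $\eta_p=\xi_p$, then $\eta$ starts with $\xi_1\cdots\xi_p$. Otherwise we claim that $\lambda_1(\eta_p)$ exceeds $\lambda_1(\xi_p)=\min(c,c')$. If $\lambda(\eta_p)=c$, its new letter is $\max(c,c')$. If $\lambda(\eta_p)>c$ is unchanged, the claim is clear. In the remaining case, $\lambda(\eta_p)=\rev c>c$ has become $\rev{c'}$, and $\rev{c'}>c'$ because $c$ and $c'$ have the same type. This proves $(*)$.

\smallskip
\emph{Case 2: at least $\tau+2$ of $c_1,\dots,c_N$ are palindromic.} Then two of these, $c_r$ and $c_t$ with $r<t$, each have a larger letter of their own type among $c_1,\dots,c_N$. Put $p=p_t$ and $D=\{\xi_i,\rev{\xi_i}:i\le p\}$. On all darts outside $D$, replace $c_r$ and $c_t$ by these larger letters.

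No letter decreases, and $\xi_1\cdots\xi_p$ is unchanged. So $(*)$ can fail only if the first $p$ darts of $\eta$ are unchanged and carry the same letters as those of $\xi$. Then $\eta_{p_r}\in D$ and $\eta_p\in\{\xi_p,\rev{\xi_p}\}$. If $\eta_p=\xi_p$, then $\eta$ starts with $\xi_1\cdots\xi_p$.

Suppose that $\eta_p=\rev{\xi_p}$. Following the arc gives $\eta_{p-h}=\rev{\xi_{p+h}}$ for $0\le h\le\min(p-1,p_{N+1}-p)$. The letter $\rev{c_{N+1}}$ does not occur in the first $p$ positions, so $p_{N+1}\ge2p$. Thus $\eta_{p_r}=\rev{\xi_{2p-p_r}}$. But $\xi_{2p-p_r}$ lies in the body beyond position $p$, so its reverse is not in $D$. This contradiction proves $(*)$.

\medskip\noindent
\emph{Step 4: the final labelling.} Put two letters outside $K$ in the same \emph{class} if they have the same type, they compare alike with every letter of $K$, and so do their reverses. There are at most $\tau(\beta+1)^2$ classes. Reversal permutes them and fixes only classes of palindromic letters. A class is \emph{large} if it has more than $3\alpha$ letters. At most $\rho$ letters are in no large class.

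From each pair $\{z,\rev z\}$ of rich arcs choose one arc. In its body choose three darts, the \emph{markers}, whose letters lie in large classes. Give all markers new letters from their own classes, pairwise distinct even up to reversal, and label their reverses accordingly. Every class still has an unassigned letter. Choose one per class, consistently with reversal, and put it on all other darts of that class. Keep the $\lambda_1$-letters that lie in $K$.

The resulting labelling $\lambda'$ is faithful and uses at most $\beta+\tau(\beta+1)^2+6\alpha$ letters. This bound is computable from $s$, since $j\le\alpha$. Darts at corners have kept their letters, so a path is still determined by its label and its dart at one position.

\medskip\noindent
\emph{Step 5: verification.} Passing from $\lambda_1$ to $\lambda'$ preserves all comparisons with letters of $K$. This gives (P2) in the second alternative of $(*)$. In the first alternative, either $\eta=\xi'$, or the two paths separate at a corner. There they carry distinct letters that have not changed, so (P2) holds again.

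If $\zeta$ uses only poor arcs, its letters lie in $K_0$ and (P1) is immediate. Otherwise it suffices to show that $\lambda'(\eta)=\lambda'(z)$ implies $\eta=z$ for each rich arc $z$. By reversal, we may assume that $z$ is a chosen arc, with markers at positions $i_1<i_2<i_3$.

The dart $\eta_{i_2}$ is $z_{i_2}$ or $\rev{z_{i_2}}$. In the first case $\eta=z$. In the second, $\eta_{i_2+h}=\rev{z_{i_2-h}}$ for $|h|\le\min(i_2-i_1,i_3-i_2)$. Choose $h$ in this range so that $i_2-h\in\{i_1,i_3\}$. Then $z_{i_2+h}$ carries the reverse of the letter of the marker $z_{i_2-h}$, so it is that marker or its reverse. This is impossible within a body.
\end{proof}

\subsection{Derivatives}

Fix $\ell\ge0$ and a set of paths of length $\ell$, closed under reversal, called \emph{anchors}. A \emph{return} is a path with exactly two occurrences of anchors, one as a prefix and one as a suffix. The returns are the edges of a graph on the anchors. No return is a proper prefix of another, and we order them lexicographically. Let $\mu'$ map a return to the $\mu$-value of all but its last $\ell$ letters.

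For a path $x'$ in this graph, let $\sigma(x')$ be obtained by gluing its returns along their common anchors. A path $x$ that contains an anchor has a unique factorization $x=h\,\sigma(x')\,t$ in which $\sigma(x')$ extends from its first anchor to its last. We call $h$, $x'$ and $t$ its \emph{head}, \emph{derived path} and \emph{tail}.

To form a \emph{derivative} $S'$ of a system $S$, choose a finite set of returns closed under reversal. These are the letters of $S'$, and the anchors are its vertices. For each variable $Z$, choose one of the following.
\begin{itemize}
\item An anchor-free path $k_Z$ in the range of $Z$. Then $Z$ \emph{vanishes}.
\item Anchors $s_Z,e_Z$, paths $h_Z,t_Z$ and $m'_Z\in M$. The paths $h_Zs_Z$ and $e_Zt_Z$ must have their letters in $D_Z$ and contain one anchor occurrence each. The first must start at the source of $Z$, the second must end at its target, and $\mu(h_Z)\,m'_Z\,\mu(e_Zt_Z)=m_Z$. Then $Z$ \emph{survives} in $S'$, with source $s_Z$, target $e_Z$ and $\mu'$-value $m'_Z$.
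\end{itemize}
The data for $\rev Z$ are obtained by reversal. A valuation $\nu'$ of the surviving variables, with these sources and targets, \emph{expands} to the valuation $\nu$ given by $\nu(Z)=k_Z$ or $\nu(Z)=h_Z\,\sigma(\nu'(Z))\,t_Z$.

\paragraph{Equations.} After substituting the vanishing variables, a side reads $u_0Z_1u_1\cdots Z_ru_r$ with constant paths $u_i$. Its \emph{blocks} are the paths
\[
e_{Z_i}t_{Z_i}\,u_i\,h_{Z_{i+1}}s_{Z_{i+1}}\qquad(0\le i\le r),
\]
where factors indexed by $Z_0$ or $Z_{r+1}$ are omitted. If the two sides are the same anchor-free constant, we drop the equation. Otherwise we require that neither side is an anchor-free constant, that their first blocks have the same head, and that their last blocks have the same tail. The equation of $S'$ replaces each $u_i$ by the derived path of its block, whose returns must be letters of $S'$.

\paragraph{Exclusions.} Consider $(A,Z,B,Y)$. Call a forbidden path $auc$ \emph{short} if $u$ is anchor-free. The short forbidden paths depend only on $k_Z$ or on $h_Zs_Z$. We require that $k_Y$ or $s_Y$ contains none of them, and that $h_Y$ and $t_Y$ are empty if $Y$ survives.

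For every surviving variable $Y$, the set $D'_Y$ consists of the letters of $S'$ that are paths over $D_Y$ and contain no short forbidden path of an exclusion with text $Y$.

If both $Z$ and $Y$ survive, $S'$ has an exclusion $(A',Z,B',Y)$ of the same kind. The set $A'$ consists of the returns that end with $ah_Zs_Z$ for some $a\in A$. The set $B'$ consists of the returns that start with $e_Zt_Zc$ for some $c\in B$. In the ordered case, $B'$ also contains those that start with $e_Zwc$, where $wd$ is a prefix of $t_Z$ for some $d>c$. No return enters $s_Y$ or leaves $e_Y$, as required.

\begin{lemma}\label{lem:der}
A valuation $\nu'$ solves $S'$ iff its expansion $\nu$ solves $S$. Conversely, let $\nu$ be a solution of $S$ in which every text is anchor-free, or starts and ends with an anchor. Then $\nu$ is the expansion of a solution of some derivative, and that solution is aligned if $\nu$ is.
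\end{lemma}

\begin{proof}
For $\mu$-values, the sets $D_Z$ and the equations, the equivalence follows from the uniqueness of head, derived path and tail.

Consider an exclusion. If $Y$ or $Z$ vanishes, any forbidden factor of $\nu(Y)$ is short. A short forbidden factor has no anchor in its interior. It therefore lies within $k_Y$, within $s_Y$, or within one return of $\nu'(Y)$. So the absence of short forbidden factors is exactly the additional condition imposed by $D'_Y$.

Now let $auc$ be a forbidden factor of $\nu(Y)$ in which $u$ contains an anchor. As $u$ is a prefix of $\nu(Z)$, we have $u=h_Z\sigma(u')w$, where $u'$ is a prefix of $\nu'(Z)$ and $w$ is the tail of $u$. Let $e$ be the last anchor of $u$. Since $\nu(Y)$ starts and ends with anchors, this occurrence extends to a factor $\alpha u'\gamma$ of $\nu'(Y)$. Here $\alpha$ ends with $ah_Zs_Z$, so $\alpha\in A'$, and $\gamma$ starts with $ewc$.

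If $u'=\nu'(Z)$, then $\gamma\in B'$. Otherwise the exclusion is ordered, and the next return $\delta$ of $\nu'(Z)$ starts with $ewd$ for some $d>c$, so $\gamma<\delta$. In both cases $\alpha u'\gamma$ is forbidden in $S'$.

Conversely, let $\alpha u'\gamma$ be a forbidden factor of $\nu'(Y)$. If $u'=\nu'(Z)$ and $\gamma\in B'$, its expansion contains a forbidden path by the definitions of $A'$ and $B'$. If $\gamma<\delta$ as above, the first mismatch between $\gamma$ and $\delta$ provides one.

For the last claim, read all the data off $\nu$. Take as letters the returns that occur in its values and in the sides of the equations, and their reverses. Derived paths of prefix-comparable paths are prefix-comparable, so alignment is preserved.
\end{proof}

We use two kinds of derivatives, for an integer $\pi$ fixed below.
\begin{enumerate}
\item[(I)] $\ell=2\pi+1$, and the anchors are the paths of length $\ell$ with no period at most $\pi$.
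\item[(II)] $\ell=0$, and the anchors are the sources and targets of the variables, and their reverses.
\end{enumerate}
In both kinds, every solution meets the condition on texts in Lemma~\ref{lem:der}. For (I), this is because the first and last letters of a text occur in it only once.

\begin{lemma}\label{lem:eff}
Given $S$, $S'$ and $\pi$, it is decidable whether $S'$ is isomorphic to a derivative of $S$ of kind (I) or (II).
\end{lemma}

\begin{proof}
Try all ways of matching the vertices of $S'$ with anchors, and its variables, equations and exclusions with those of $S$. The remaining unknowns are finitely many paths: the returns named by the letters of $S'$, the paths $k_Z,h_Z,t_Z$, and the heads and tails of blocks.

In kind (I), an anchor-free path of length at least $\ell$ has a period at most $\pi$. Indeed, consecutive factors of length $\ell$ overlap in $2\pi$ letters, so they have the same least period by Fine and Wilf. A return minus its first and last letters is anchor-free. So every unknown has the form $xy^iz$, with $x,y,z$ from a computable finite set. Try all choices of $x,y,z$. The letter at a given position of a concatenation of unknowns is then Presburger-definable from the exponents. So is each $\mu$-value, since powers in $M$ are ultimately periodic. All other conditions are first-order statements about positions and their letters. We conclude by the decidability of Presburger arithmetic.

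In kind (II), all variables survive with empty head and tail, all blocks are known constants, and there are no short forbidden paths. The conditions on the unknown returns are regular constraints, equations with reversal, and lexicographic inequalities. The last are expressible by equations. We conclude by~\cite[Theorem~4]{DGH}: the existential theory of equations with regular constraints is decidable in a free monoid with an involution, which may fix letters.
\end{proof}

\subsection{The decision procedure}

Let $S_0$ be one of the systems obtained from the constraint. Suppose it has at most $m\ge1$ variables, $q$ occurrences of variables in equations, and $r$ sides. Derivatives do not increase these numbers, nor $|M|$ or the number of exclusions. Put $\pi=8m$ and $\ell=2\pi+1$.

A \emph{round} starts from a system with an aligned solution and takes a derivative of kind (I), then one of kind (II), as provided by Lemma~\ref{lem:der}. After each of the two, we apply Lemma~\ref{lem:few} and delete the letters it does not use. A derivative remains a derivative after this deletion.

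The sum of $|\nu(Z)|+1$ over all variables decreases in every round that starts with a variable. Once no variable is left, kind (II) has no anchors and drops all equations. So if $S_0$ is satisfiable, finitely many rounds lead to the empty system.

We now bound the systems met on the way. Let $c$ be the total length of the constants in the equations at the start of a round. Call an occurrence of an anchor of kind (I) in the value of a side \emph{exposed} if it is not inside one occurrence of a variable. It then starts at a constant letter, or among the last $\ell-1$ letters of an occurrence of a variable. These positions form at most $q+r$ intervals, of total length at most $c+q\ell$.

The vertices visited by the new constants correspond to the exposed occurrences and to at most $2q$ ends of variables. So the new constants have total length at most $c+q\ell+2q$. Two occurrences of the same anchor start more than $\pi$ positions apart. Hence each anchor has at most $(c+q\ell)/\pi+q+r$ exposed occurrences.

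The derivative of kind (II) keeps at most $4m$ of these vertices. At the end of the round, the constants therefore have total length at most
\[
4m\Bigl(\frac{c+q\ell}{\pi}+q+r\Bigr)+2q=\frac c2+\frac{q\ell}2+4m(q+r)+2q .
\]
By induction, this length never exceeds the maximum of its initial value and $q\ell+8m(q+r)+4q$.

At the end of a round there are also at most $4m$ vertices. So the size has a computable bound, and Lemma~\ref{lem:few} bounds the number of letters. Let $H$ be the larger of this bound and the number of letters of $S_0$. In the middle of a round there are at most $H^\ell$ vertices and the constants are bounded, so the size and the number of letters have computable bounds there too.

Up to isomorphism, only finitely many systems respect these bounds. By Lemma~\ref{lem:eff}, we can compute which of them are derivatives of which. We have shown that if $S_0$ is satisfiable, then the empty system is reachable from it in this finite graph. The converse follows from Lemma~\ref{lem:der}, by expanding solutions backward along the path. This proves Theorem~\ref{th:strings}. \qed

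\end{document}
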